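# One-Period Profits, Market Selection and Long-Run Optimality in the Stochastic Growth Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sufficient conditions for optimal growth start from the Ramsey-Euler equation, which presumes correct forecasts. We show that, for long-run optimality, inequalities on realized profits can take its place. Consider a bounded, convex, productive economy with i.i.d. shocks, any number of capital goods and a minimum reserve of each. If spot markets clear and outlays on capital are bounded, the expected cumulative welfare loss is at most a constant plus the expected excess profit of an investor who follows a suitable fixed demand curve and holds capital one period at a time. Replicator selection among demand curves, at a slowly declining speed, eliminates this profit. A single population, depending only on bounds for stocks and values, makes the average loss vanish almost surely in every such economy. No investor forecasts, plans or checks a transversality condition. In the one sector model, with no reserve and possibly unbounded marginal utility, a uniformly interior process follows the optimal policy in time average if, and only if, its realized Euler errors obey two families of sign restrictions.

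**Keywords:** Stochastic growth, Euler equation, transversality condition, market selection, temporary equilibrium.

**JEL Classification:** C6, D5, D9, O41.

## 1 Introduction

The stochastic growth model of Brock and Mirman (1972) is used both to prescribe how capital should be accumulated and to describe how markets accumulate it. The two uses are connected by duality theory: an interior process is optimal if it satisfies the Ramsey-Euler equation and a transversality condition (Mirman and Zilcha 1975). Since Malinvaud (1953), a difficulty with the descriptive use has been that no investor with a finite horizon has any reason to enforce the second condition.

Mitra and Roy (2017) remove this condition in the one sector model. They prove that a continuous interior policy which solves the Ramsey-Euler equation is optimal, so that one-period comparisons suffice. Mitra and Roy (2022) treat more general technologies by bounding the propensity to consume. Yet the comparisons they require are demanding. The economy must already follow a stationary policy, and an equation involving a conditional expectation must hold exactly at every stock, including stocks that are never reached. Investors see one history of realized returns. Can one-period comparisons made along that history guarantee optimality, and is there a market force that brings them about?

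This paper answers both questions for optimality in the long run. The first two results concern bounded, convex, productive economies with any number of capital goods, in which a reserve of each good is never used up.

Theorem 1 is a welfare theorem that makes no assumption on expectations. If spot markets clear and outlays on capital are bounded, society's expected cumulative loss is at most a constant plus the expected excess profit of one simple investor. She buys capital according to a fixed demand curve and sells it a period later. She observes neither output nor shocks. Hence an economy in which no such investor beats the market is optimal in the long run. The converse holds when the value of capital is differentiable.

Theorem 2 shows that selection enforces this condition. Each investor follows a fixed demand curve, and market shares respond gradually to last period's profits. With $N$ types, the average loss after $T$ periods is of order $\log(NT)/\sqrt T$, plus the approximation error of the best mixture of types. The number of goods does not otherwise enter the bound. One countable population works for all economies with given bounds. With one capital good, investors who do nothing but buy below a fixed reservation price attain the best possible worst-case rate, up to a logarithm.

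Theorem 3 returns to the exact assumptions of Mitra and Roy (2017), where there is no reserve and prices may be unbounded. It characterizes long-run optimality of an arbitrary uniformly interior process by the signs of time averages of realized Euler errors.

Three other lines of work are close. The first measures accuracy by Euler errors. Den Haan and Marcet (1994) test orthogonality conditions that are necessary for optimality; Theorems 1 and 3 identify one-sided conditions that are sufficient in the long run. Santos (2000) bounds policy errors by the largest conditional residual under strong concavity. Scheidegger and Surbek (2026) prove optimality when first order conditions hold exactly, with bounded shadow values, at all reachable states. We do not require the conditional residual to vanish at any date.

The second is adaptive learning. Evans and McGough (2018) prove that shadow-price learning converges in linear-quadratic problems, while Lettau and Uhlig (1999) show that ranking rules of thumb by experience can reject the optimal rule. Cheng et al. (2019) reduce reinforcement learning to no-regret learning through a saddle point problem in value functions and state-action distributions. Our investors keep track of neither.

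The third is the market selection hypothesis of Friedman (1953). Blume and Easley (2002) show that selection for profit need not lead to efficiency when firms grow from retained earnings. Our positive result concerns a different dynamic, in which shares follow relative profits measured in the household's utility.

Several tools are borrowed. Support prices and value losses are classical (Weitzman 1973, McKenzie 1986). The analysis of the multiplicative update follows Cesa-Bianchi, Mansour and Stoltz (2007). Balancing continuous trading rules by a fixed point is an idea from Kakade and Foster (2008) and Garrabrant et al. (2016). Threshold tests play a similar role in the static prediction problems of Okoroafor, Kleinberg and Kim (2025). The step that connects these ideas to capital accumulation is Lemma 2.

Section 2 describes the model and Section 3 states the results. Section 4 proves them. Section 5 gives two examples that mark their limits, and Section 6 concludes. Auxiliary proofs are in Section 7.

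## 2 The Model

Dates are $t=1,2,\dots$. The shocks $r_t$ are i.i.d. with values in a standard Borel space $I$. Information is a complete filtration $(\mathcal F_t)$ such that $r_t$ is $\mathcal F_t$-measurable and $r_{t+1}$ is independent of $\mathcal F_t$. We write $E_t$ for conditional expectation and $\mathrm{Av}_T\,a_t=T^{-1}\sum_{t=1}^T a_t$. The discount factor is $\rho\in(0,1)$.

### 2.1 Production and Preferences

There are $n$ capital goods. Stocks lie in $X=[b,K]^n$, where $b$ is the reserve. Fix $0<\eta\le K-b$, and let $X^+=[b-\eta,K+\eta]^n$ and $\mathbf 1=(1,\dots,1)$.

For $x\in X^+$ and $z\in X$, let $U(x,z,r)$ be the highest utility available to the representative household in a period that begins with stocks $x$ and shock $r$ and ends with stocks $z$. It is $-\infty$ if the transition is infeasible. We assume:

**(T.1)** $U$ is Borel measurable. For each $r$, it is concave and upper semicontinuous in $(x,z)$, non-decreasing in $x$ and non-increasing in $z$.

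**(T.2)** $U\le\overline U$ for some $\overline U\in(0,\infty)$, and $U((b-\eta)\mathbf 1,(b+\eta)\mathbf 1,r)\ge0$ for all $r$.

The second part of (T.2) says that stocks near the reserve can be expanded under every shock. It also normalizes utility. Kinks, corner solutions and multiple optimal policies are allowed.

### 2.2 The Optimization Problem

Given $x_0\in X$, an adapted process $x_t\in X$ is *feasible* if $U_t\equiv U(x_{t-1},x_t,r_t)>-\infty$ for all $t$. The maximal expected discounted utility $V$ satisfies

$$V(x,r)=\max_{z\in X}\{U(x,z,r)+W(z)\},\qquad W(x)=\rho EV(x,r_1),\qquad x\in X^+.$$

By the usual contraction argument, $V(\cdot,r)$ and $W$ are concave and non-decreasing, with values in $[0,H]$, where $H=\overline U/(1-\rho)$. Since $X^+$ contains an $\eta$-neighborhood of $X$, both functions are Lipschitz on $X$ with constant $H/\eta$ in the maximum norm.

The *loss* at date $t$ is

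$$\ell_t=V(x_{t-1},r_t)-U_t-W(x_t)\ge0 .$$

It is zero exactly when $x_t$ is an optimal choice. Losses account for the whole welfare shortfall, since

$$V(x_{t-1},r_t)-E_t\sum_{j\ge0}\rho^jU_{t+j}=E_t\sum_{j\ge0}\rho^j\ell_{t+j}.$$

### 2.3 The One Sector Model

In the model of Mitra and Roy (2017), output $y_t=f(x_{t-1},r_t)$ is divided into consumption $c_t\ge0$ and investment $x_t\ge0$. Write $\underline f=\inf_rf(\cdot,r)$ and $\overline f=\sup_rf(\cdot,r)$. Their assumptions are:

**(O.1)** Each $f(\cdot,r)$ is continuous, concave and strictly increasing, vanishes at zero, and is differentiable on $(0,\infty)$. Each $f(x,\cdot)$ is Borel measurable.

**(O.2)** $\overline f(x)<x$ for all $x>K$, and $\lim_{x\downarrow0}\underline f(x)/x>1$.

**(O.3)** Utility $u$ is strictly concave and continuously differentiable on $(0,\infty)$, with $u'>0$ and $u(0)=\lim_{c\downarrow0}u(c)\ge-\infty$.

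Enlarging $K$, we take $0<x_0\le K$, so that output never exceeds $K$. The optimal investment function $x^*(y)$ is unique, continuous and non-decreasing (see Kamihigashi 2007). Let $c^*(y)=y-x^*(y)$.

A reserve turns this model into a case of Section 2.1. Take $b>0$ with $\underline f(b)>b$, and take $\eta<b$ so small that $c_{\min}=\underline f(b-\eta)-(b+\eta)>0$. Put $U(x,z,r)=u(f(x,r)-z)-u(c_{\min})$, with $u=-\infty$ on negative numbers. We write $x^b$ for the optimal investment function under the constraint $x_t\ge b$.

## 3 Main Results

### 3.1 Some definitions

Prices are measured in current utility. At date $t$, investors sell the stocks $x_{t-1}$ at prices $\pi_t$ and buy the stocks $x_t$ at prices $q_t$. A *temporary equilibrium process* is a feasible process with adapted prices $q_t,\pi_t\in\mathbb R^n_+$ such that

$$U_t+q_t\cdot x_t-\pi_t\cdot x_{t-1}\ \ge\ U(x,z,r_t)+q_t\cdot z-\pi_t\cdot x\quad\text{for all }(x,z)\in X^+\times X. \tag{C}$$

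This is a condition within a single period. It imposes no relation between $q_t$ and $\pi_{t+1}$. The process has *bounded outlays* if, for some constant $S$,

$$q_t\cdot(x_t-b\mathbf 1)\le S\quad\text{for all }t. \tag{B}$$

The vector of realized one-period profits per unit of capital is

$$e_{t+1}=\rho\pi_{t+1}-q_t .$$

At interior allocations of the one sector model, (C) gives $q_t=u'(c_t)$ and $\pi_t=u'(c_t)f'(x_{t-1},r_t)$. Profit is then the realized Euler error,

$$e_{t+1}=\rho u'(c_{t+1})f'(x_t,r_{t+1})-u'(c_t), \tag{1}$$

and the Ramsey-Euler equation reads $E_te_{t+1}=0$.

The *mispricing* at date $t$ is

$$G_t=\max_{z\in X}\{W(z)-W(x_t)-q_t\cdot(z-x_t)\}.$$

It vanishes exactly when $q_t$ supports the true value of capital at $x_t$. Lemma 1 below shows that $\ell_t\le G_t$. We state our bounds for

$$\Lambda_t=\rho\ell_t+(1-\rho)G_t,$$

which therefore dominates both $\ell_t$ and $(1-\rho)G_t$. A temporary equilibrium process is *long-run optimal* if $\mathrm{Av}_T\,\Lambda_t\to0$ almost surely.

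A *strategy* is an adapted process of holdings $z_t\in X$. Its excess profit over the market is

$$R_T=\sum_{t=1}^Te_{t+1}\cdot(z_t-x_t).$$

It *beats the market* if $\limsup_TR_T/T>0$ with positive probability.

A *demand curve* is a Borel map $d:\mathbb R^n_+\to X$. It defines the strategy $z_t=d(q_t)$, with excess profit $R_T(d)$. It is *downward sloping* if $(d(q)-d(q'))\cdot(q-q')\le0$ for all $q,q'$. Its *error* is

$$\operatorname{err}(d)=\sup_q\Big\{\max_{z\in X}[W(z)-q\cdot z]-[W(d(q))-q\cdot d(q)]\Big\}.$$

Any measurable selection of maximizers has error zero.

If $w$ is continuous and strictly concave on $X$, then $d_w(q)=\arg\max_{z\in X}[w(z)-q\cdot z]$ is continuous and downward sloping, and

$$\operatorname{err}(d_w)\le2\max_X|w-W|. \tag{2}$$

### 3.2 Main Result: Welfare and One-Period Profits

It is not enough for optimality that capital earn zero profit on average.

**Example 1.** Let $u(c)=\ln c$ and $f(x,r)=rx^\sigma$ with $0<\sigma<1$. Let $r$ take two values with $\rho\sigma r_{\max}<r_{\min}<r_{\max}$. Suppose investment is constant at $\bar x$. The time average of (1) converges to

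$$E\left[\frac{\rho\sigma r\bar x^{\sigma-1}-1}{r\bar x^\sigma-\bar x}\right].$$

This is positive when $\bar x^{1-\sigma}=\rho\sigma r_{\min}$ and negative when $\bar x^{1-\sigma}=\rho\sigma r_{\max}$, so it vanishes at some intermediate $\bar x$. There, no constant holding beats the market. Yet optimal investment is $\rho\sigma y_t$, and the average loss is positive. ■

What is missing in this example is an investor who buys more when capital is cheap. Our first theorem says that no further sophistication is ever needed.

**Theorem 1.** *Assume (T.1) and (T.2), and consider a temporary equilibrium process satisfying (B).*

*(a) For every demand curve $d$ and every $T$,*

$$E\sum_{t=1}^T\ell_t\ \le\ E\sum_{t=1}^T\Lambda_t\ \le\ ER_T(d)+T\operatorname{err}(d)+H+S .$$

*(b) If no continuous downward sloping demand curve beats the market, the process is long-run optimal.*

*(c) If the process is long-run optimal and $W$ is differentiable on the interior of $X^+$, then no strategy beats the market.*

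The process need not be stationary or generated by a policy function. If $x_t$ is the average holding of finitely many investors, then $R_T(d)$ is the average of their regrets at not having used $d$. Part (b) therefore applies to any behavior under which those regrets grow sublinearly.

### 3.3 Market Selection

A *population* is a probability space $(\Theta,\mu_1)$ of types, with demand curves $d_\theta(q)$ that are jointly measurable and satisfy:

**(P.1)** $q\cdot(d_\theta(q)-b\mathbf 1)\le S$ for all $\theta$ and $q$.

**(P.2)** For each $q$, the curve $d_\theta$ is continuous at $q$ for $\mu_1$-almost every $\theta$.

The types can be viewed as managers who invest for the household under a budget. At date $t$ their market shares are $\mu_t$. A *selection process* is a temporary equilibrium process in which

$$x_t=\int d_\theta(q_t)\,\mu_t(d\theta), \tag{3}$$

$$\mu_{t+1}(d\theta)=\big[1+\gamma_t\,e_{t+1}\cdot(d_\theta(q_t)-x_t)\big]\,\mu_t(d\theta). \tag{4}$$

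Equation (3) clears the capital market and, with (P.1), implies (B). Equation (4) is the replicator dynamic: a type gains share in proportion to its realized profit relative to the market. The discount factor enters only through the accounting of last period's profit. Set

$$M=(H+S)/\eta,\qquad L=2M(K-b).$$

The speeds of selection $\gamma_t$ are constants in $(0,1/(2L)]$.

For a probability measure $\nu$ on $\Theta$, let $d_\nu=\int d_\theta\,\nu(d\theta)$. Let $\mathrm{KL}(\nu)=\int\log(d\nu/d\mu_1)\,d\nu$, which is infinite if $\nu$ has no density. With $N$ types and equal initial shares, $\mathrm{KL}(\nu)\le\log N$ for all $\nu$.

**Theorem 2.** *Assume (T.1), (T.2), (P.1) and (P.2), and let $0<\gamma\le1/(2L)$. A selection process exists from every $x_0\in X$, and every selection process has the following properties.*

*(a) Let $\gamma_t=\gamma/\sqrt t$. For every $\nu$, $T$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

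$$\mathrm{Av}_T\,\Lambda_t\le2\operatorname{err}(d_\nu)+\frac{\mathrm{KL}(\nu)+1+\log(T/\delta)}{\gamma\sqrt T}.$$

*(b) Let $\gamma_t=\gamma/\sqrt t$. There is a countable population with $S=H$, depending only on $X$ and $H$, for which the process is long-run optimal.*

*(c) Let $\gamma_t=\gamma/\sqrt t$ and $n=1$. Let $\theta$ be uniform on $[0,\bar\theta]$, where $\bar\theta\ge H/\eta+1$. Let $d_\theta(q)=K$ if $q<\theta$ and $d_\theta(q)=b$ otherwise, so that $S=\bar\theta(K-b)$. Then, almost surely,*

$$\sum_{t=1}^T\Lambda_t=O(\sqrt T\log T).$$

*(d) Suppose that $W(z)+\frac\kappa2\|z\|_2^2$ is concave on $X$ for some $\kappa>0$, and that types with demand curve $d_W$ have initial share $\alpha>0$. Let $\gamma_t=\gamma\le(1-\rho)\kappa/(16M^2)$. Then*

$$E\sum_{t=1}^\infty\Lambda_t\le2(H+S)+\frac2\gamma\log\frac1\alpha .$$

*In particular, the distance between $x_t$ and the optimal choice at $(x_{t-1},r_t)$ tends to zero almost surely.*

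No stability of the optimal dynamics is assumed, and there is no deliberate experimentation. In (a) and (c), no individual type needs to be nearly right. In (c) each investor acts as if capital had a constant value $\theta$, and the distribution of market shares carries the information needed for optimal saving.

**Corollary 1.** *Assume (O.1)–(O.3), and impose a reserve $b>0$ with $\underline f(b)>b$. Under the selection process of Theorem 2(c), $\mathrm{Av}_T\,|x_t-x^b(y_t)|\to0$ almost surely. If $x^*(\underline f(b))\ge b$, the same holds with $x^*$ in place of $x^b$.*

The last condition holds for all small $b$ in Example 1. In general, the welfare cost of the reserve from any given positive stock tends to zero with $b$, by Lemma 4 below.

### 3.4 The One Sector Model without a Reserve

Without a reserve, output may come arbitrarily close to zero and prices may be unbounded. This is the difficult case in Mitra and Roy (2017), and Theorem 1 does not cover it.

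Call an adapted process in the one sector model *uniformly interior* if for each $\delta>0$ there is a constant $\varphi(\delta)>0$ such that $c_t,x_t\ge\varphi(\delta)$ whenever $y_t\ge\delta$. Every continuous interior policy generates such a process. Define $e_{t+1}$ by (1).

**Theorem 3.** *Assume (O.1)–(O.3). For a uniformly interior process, the following are equivalent.*

*(a) $\mathrm{Av}_T\,|c_t-c^*(y_t)|\to0$ almost surely.*

*(b) For each $a,k>0$, almost surely,*

$$\limsup_T\mathrm{Av}_T\big(e_{t+1}1\{c_t>a,\ x_t<k\}\big)\ \le\ 0\ \le\ \liminf_T\mathrm{Av}_T\big(e_{t+1}1\{c_t<a,\ x_t>k\}\big).$$

*(c) For each $\delta>0$ and each uniformly bounded adapted process $h_t$, almost surely,*

$$\mathrm{Av}_T\big(e_{t+1}h_t1\{y_t\ge\delta\}\big)\to0.$$

Condition (b) says that, in hindsight, it would not have paid to save more on the dates when consumption was high and investment low. Nor would it have paid to save less on the dates when the reverse was true. The condition involves only realized quantities and marginal returns.

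The theorem of Mitra and Roy derives exact optimality from an exact equation at all stocks. Theorem 3 assumes much less and concludes less: decisions are nearly optimal at most dates, at the stocks actually reached. It places no restriction on behavior at vanishingly small stocks.

## 4 Proof of Main Results

We repeatedly use the strong law for martingales: if the variables $a_{t+1}$ are $\mathcal F_{t+1}$-measurable and uniformly bounded, then $\mathrm{Av}_T(a_{t+1}-E_ta_{t+1})\to0$ almost surely.

Theorems 1 and 2 rest on the following idea. Mispricing today must either yield a profit to the right demand curve or be followed by larger mispricing tomorrow. Bounded outlays prevent the second alternative from continuing indefinitely. Write $D_t=G_t-\ell_t$.

**Lemma 1.** *Under (T.1), (T.2), (C) and (B), we have $\|q_t\|_1+\|\pi_t\|_1\le M$ and $0\le D_t\le G_t\le H+S$. Moreover,*

$$V(x,r_t)-V(x_{t-1},r_t)\le\pi_t\cdot(x-x_{t-1})+D_t\quad\text{for all }x\in X^+. \tag{5}$$

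**Proof.** Apply (C) to $((b-\eta)\mathbf 1,(b+\eta)\mathbf 1)$. By (T.2) and (B),

$$\eta(\|q_t\|_1+\|\pi_t\|_1)\le U_t+q_t\cdot(x_t-b\mathbf 1)\le H+S.$$

Also $G_t\le H+q_t\cdot(x_t-b\mathbf 1)\le H+S$. For any $(x,z)$, condition (C) and the definition of $G_t$ give

$$U(x,z,r_t)+W(z)\le U_t+W(x_t)+G_t+\pi_t\cdot(x-x_{t-1}).$$

Maximize over $z$ and use $U_t+W(x_t)=V(x_{t-1},r_t)-\ell_t$ to obtain (5). Setting $x=x_{t-1}$ in (5) gives $D_t\ge0$, and $D_t\le G_t$ because $\ell_t\ge0$. ■

In particular, $\|e_{t+1}\|_1\le2M$, and $|e_{t+1}\cdot(z-x_t)|\le L$ for all $z\in X$.

**Lemma 2.** *Under the same assumptions, let $z_t=d(q_t)$ for a demand curve $d$. There are $\mathcal F_{t+1}$-measurable variables $m_{t+1}$, with $E_tm_{t+1}=0$ and $|m_{t+1}|\le L$, such that*

$$\Lambda_t\le\operatorname{err}(d)+e_{t+1}\cdot(z_t-x_t)+\rho(D_{t+1}-D_t)-m_{t+1}. \tag{6}$$

**Proof.** Define

$$m_{t+1}=\rho[V(z_t,r_{t+1})-V(x_t,r_{t+1})]-[W(z_t)-W(x_t)].$$

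Its conditional mean is zero, and $|m_{t+1}|\le2H\le L$. By the definition of the error, and then by (5) at date $t+1$,

$$\begin{aligned}G_t-\operatorname{err}(d)&\le W(z_t)-W(x_t)-q_t\cdot(z_t-x_t)\\&=\rho[V(z_t,r_{t+1})-V(x_t,r_{t+1})]-q_t\cdot(z_t-x_t)-m_{t+1}\\&\le e_{t+1}\cdot(z_t-x_t)+\rho D_{t+1}-m_{t+1}.\end{aligned}$$

Subtract $\rho D_t$ from both sides and note that $G_t-\rho D_t=\Lambda_t$. ■

**Proof of Theorem 1.**

Summing (6) and using $0\le D_t\le H+S$ gives

$$\sum_{t=1}^T\Lambda_t\le T\operatorname{err}(d)+R_T(d)+H+S-\sum_{t=1}^Tm_{t+1}. \tag{7}$$

Taking expectations proves (a).

For (b), apply (7) to $d_w$. By the hypothesis, (2) and the strong law,

$$\limsup_T\mathrm{Av}_T\Lambda_t\le2\max_X|w-W|\quad\text{almost surely}.$$

Now take $w(z)=W(z)-\|z\|_2^2/j$ and let $j\to\infty$.

For (c), let $(z_t)$ be a strategy, let $v_t=z_t-x_t$, and let $0<\lambda\le\eta/(2(K-b))$. Use (5) at date $t+1$ with $x=x_t-\lambda v_t$, multiply by $\rho$ and take conditional expectations. This gives

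$$\lambda\rho E_t\pi_{t+1}\cdot v_t\le W(x_t)-W(x_t-\lambda v_t)+E_tG_{t+1}.$$

Since $x_t+\lambda v_t\in X$, we also have

$$-\lambda q_t\cdot v_t\le W(x_t)-W(x_t+\lambda v_t)+G_t.$$

Adding the two inequalities,

$$E_te_{t+1}\cdot v_t\le\frac{2W(x_t)-W(x_t-\lambda v_t)-W(x_t+\lambda v_t)}\lambda+\frac{G_t+E_tG_{t+1}}\lambda .$$

A differentiable concave function is continuously differentiable. Hence the first term on the right is at most a constant $\omega(\lambda)$ that tends to zero with $\lambda$. The time average of the second term tends to zero, by long-run optimality and the strong law. Applying the strong law once more, $\limsup_TR_T/T\le\omega(\lambda)$ almost surely. Let $\lambda\downarrow0$. ■

The existence statement in Theorem 2 is the next lemma, which is proved in the Appendix.

**Lemma 3.** *Under (T.1), (T.2), (P.1) and (P.2), a selection process exists for any speeds $\gamma_t\in(0,1/(2L)]$.*

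**Proof of Theorem 2.**

Let $\xi_t(\theta)=e_{t+1}\cdot(d_\theta(q_t)-x_t)$. Then $|\gamma_t\xi_t|\le1/2$, and $\int\xi_t\,d\mu_t=0$ by (3). Thus $\mu_{T+1}$ is a probability measure, with density $\prod_{t\le T}(1+\gamma_t\xi_t)$ with respect to $\mu_1$.

*Part (a).* We may assume that $\mathrm{KL}(\nu)<\infty$. Jensen's inequality gives

$$\int\log\frac{d\mu_{T+1}}{d\mu_1}\,d\nu\le\mathrm{KL}(\nu).$$

Since $\log(1+s)\ge s-s^2$ for $|s|\le1/2$, it follows that

$$\sum_{t\le T}\gamma_t\,e_{t+1}\cdot(d_\nu(q_t)-x_t)\le\mathrm{KL}(\nu)+L^2\sum_{t\le T}\gamma_t^2. \tag{8}$$

The speeds decrease and $L\ge2(H+S)$, so summation by parts gives

$$\sum_{t\le T}\gamma_t(D_{t+1}-D_t)\le\gamma_1(H+S)\le1/4. \tag{9}$$

Take $m_{t+1}$ from Lemma 2 with $d=d_\nu$. Hoeffding's lemma gives $E_t\exp(-\gamma_tm_{t+1})\le\exp(\gamma_t^2L^2/2)$. By Markov's inequality, with probability at least $1-\delta$,

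$$-\sum_{t\le T}\gamma_tm_{t+1}\le\frac{L^2}2\sum_{t\le T}\gamma_t^2+\log\frac1\delta. \tag{10}$$

Multiply (6) by $\gamma_t$, sum, and insert (8)–(10). We have $\sum_{t\le T}\gamma_t\le2\gamma\sqrt T$ and $L^2\sum_{t\le T}\gamma_t^2\le(1+\log T)/4$. Hence

$$\gamma\sqrt T\,\mathrm{Av}_T\Lambda_t\le\sum_{t\le T}\gamma_t\Lambda_t\le2\gamma\sqrt T\operatorname{err}(d_\nu)+\mathrm{KL}(\nu)+1+\log(T/\delta).$$

*Part (b).* Let $w_1,w_2,\dots$ be uniformly dense in the set of continuous strictly concave functions from $X$ to $[0,H]$. Give $d_{w_j}$ the share $2^{-j}$. Then (P.2) holds. So does (P.1), because

$$q\cdot(d_w(q)-b\mathbf 1)\le w(d_w(q))-w(b\mathbf 1)\le H.$$

The functions $(1-\lambda)W+\lambda w_1$, for $0<\lambda<1$, belong to the set. Hence $\inf_j\operatorname{err}(d_{w_j})=0$ by (2).

Apply (a) with $\nu$ concentrated on $j$ and $\delta=1/(2T^2)$. By the Borel-Cantelli lemma, almost surely $\limsup_T\mathrm{Av}_T\Lambda_t\le2\operatorname{err}(d_{w_j})$ for every $j$.

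*Part (c).* Conditions (P.1) and (P.2) clearly hold. For every real $p$, the point

$$\zeta(p)=b+\operatorname{Leb}\{k\in(b,K):W'_+(k)>p\}$$

maximizes $W(z)-pz$ on $X$. It therefore maximizes $W(z)-qz$ to within $|q-p|(K-b)$.

Let $Z$ and $Y$ be independent and uniform on $(b,K)$ and $(0,1)$ respectively. Let $\nu$ be the law of $W'_+(Z)+Y/T$. It is supported in $[0,\bar\theta]$ and has Lebesgue density at most $T$, so $\mathrm{KL}(\nu)\le\log(\bar\theta T)$.

Moreover, $d_\nu(q)=E\,\zeta(q-Y/T)$. Concavity of $W$ then gives $\operatorname{err}(d_\nu)\le(K-b)/T$. Apply (a) with this $\nu$ and $\delta=1/(2T^2)$, and use the Borel-Cantelli lemma.

*Part (d).* Let $z_t=d_W(q_t)$ and $\xi_t=e_{t+1}\cdot(z_t-x_t)$. Strong concavity gives $G_t\ge\frac\kappa2\|z_t-x_t\|_2^2$. Therefore

$$\gamma\xi_t^2\le\frac{8\gamma M^2}\kappa G_t\le\frac{\Lambda_t}2 .$$

The share of $d_W$ at date $T+1$ is $\alpha\prod_{t\le T}(1+\gamma\xi_t)$, and it is at most one. Taking logarithms,

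$$R_T(d_W)\le\frac1\gamma\log\frac1\alpha+\frac12\sum_{t\le T}\Lambda_t .$$

Insert this in Theorem 1(a), where $\operatorname{err}(d_W)=0$, and let $T\to\infty$. This proves the bound, and so $\ell_t\to0$ almost surely. By strong concavity, $\ell_t$ is at least $\kappa/2$ times the squared distance from $x_t$ to the optimal choice. ■

We turn to Theorem 3. Mispricing is now unbounded, so we compare the process with a sequence of simpler problems instead.

Normalize $u(K)=0$. Let $b=0$, or let $b>0$ satisfy $\underline f(b)>b$. Consider non-decreasing, concave, upper semicontinuous functions $\Psi:[b,K]\to[-\infty,\infty)$ that are finite on $(b,K]$. Define

$$J_\Psi(y)=\max_{b\le z\le\min(y,K)}\{u(y-z)+\Psi(z)\},\qquad(\mathcal B_b\Psi)(x)=\rho EJ_\Psi(f(x,r_1)).$$

For $y>b$, let $x_\Psi(y)$ be the unique maximizer. For $y\le b$, set $x_\Psi(y)=y$. Both $x_\Psi$ and $c_\Psi(y)=y-x_\Psi(y)$ are non-decreasing, and hence continuous. For $y>b$, the envelope theorem (Benveniste and Scheinkman 1979) gives

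$$(J_\Psi)'_+(y)\ge u'(c_\Psi(y)),\quad\text{with equality if }c_\Psi(y)>0. \tag{11}$$

The operator $\mathcal B_b$ preserves this class of functions. For $b>0$ it is a contraction on the bounded members, and its fixed point $W_b$ is the value of investment under the reserve $b$. Let $W_0$ be the value of investment without a reserve, so that $x^*=x_{W_0}$.

**Lemma 4.** *Pointwise on $(0,K]$, we have $\mathcal B_0^j0\to W_0$ as $j\to\infty$, and $W_b\to W_0$ as $b\downarrow0$.*

The proof is in the Appendix.

**Proof of Theorem 3.**

Both events in (b) imply $y_t\ge\min(a,k)$, so (c) implies (b). Steps 1–3 show that (b) implies (a), and Step 4 shows that (a) implies (c).

Call a random set of dates *negligible* if its density is almost surely zero. Consider two properties of a function $\Psi$, the first of which is used only when $b=0$:

**(I)** The dates with $c_t>a$ and $x_t<k$ are negligible whenever $a>0$, $0<k<K$ and $u'(a)<\Psi'_+(k)$.

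**(II)** The dates with $c_t<a$ and $x_t>k$ are negligible whenever $a>0$, $b<k<K$ and $u'(a)>\Psi'_-(k)$.

*Step 1: From these properties to policies.* Let $\varepsilon>0$. We claim that (I) makes the dates with $x_t\le x_\Psi(y_t)-\varepsilon$ negligible, and that (II) makes the dates with $x_t\ge x_\Psi(y_t)+\varepsilon$ negligible.

In the first case $y_t\ge\varepsilon$, so $(c_t,x_t)$ belongs to the compact set

$$\{(c,x):\ c,x\ge\varphi(\varepsilon),\ c+x\le K,\ x\le x_\Psi(c+x)-\varepsilon\}.$$

Take a point of this set and put $y=c+x$. Choose $k\in(x,x_\Psi(y))$ and $a=y-k>0$. Then $c>a$ and $x<k$.

The strictly concave function $u(y-z)+\Psi(z)$ peaks to the right of $k$, so $u'(a)<\Psi'_+(k)$. Thus the compact set is covered by open quadrants to which (I) applies, and finitely many suffice. The second case is the same, with $k\in(x_\Psi(y),x)$.

*Step 2: Under (b), each property passes from $\Psi$ to $\mathcal B_b\Psi$.* Put

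$$v_{t+1}=\rho(J_\Psi)'_+(y_{t+1})f'(x_t,r_{t+1}).$$

When $x_t>b$, monotone convergence of difference quotients gives $E_tv_{t+1}=(\mathcal B_b\Psi)'_+(x_t)$. Recall that $\pi_{t+1}=u'(c_{t+1})f'(x_t,r_{t+1})$, and note that $f'(x,r)\le K/x$ for $x\le K$.

Suppose $\Psi$ has property (I). Fix $a,k$ with $u'(a)<(\mathcal B_0\Psi)'_+(k)$, and let $A_t=\{c_t>a,\ x_t<k\}$. On $A_t$,

$$x_t\ge\varphi(a),\qquad y_{t+1}\ge\delta\equiv\underline f(\varphi(a))>0,\qquad c_{t+1}\ge\varphi(\delta).$$

Hence $v_{t+1}$ and $\pi_{t+1}$ are uniformly bounded on $A_t$.

Let $\varepsilon<\varphi(\delta)/2$. By Step 1, apart from a negligible set of dates, $c_\Psi(y_{t+1})\ge c_{t+1}-\varepsilon>0$ on $A_t$. At such dates (11) gives $(J_\Psi)'_+(y_{t+1})\le u'(c_{t+1}-\varepsilon)$. Since $\varepsilon$ is arbitrary and $u'$ is uniformly continuous on $[\varphi(\delta)/2,K]$,

$$\mathrm{Av}_T\big((v_{t+1}-\rho\pi_{t+1})^+1_{A_t}\big)\to0\quad\text{almost surely}.$$

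The strong law and the concavity of $\mathcal B_0\Psi$ now give

$$\mathrm{Av}_T(e_{t+1}1_{A_t})\ge\big[(\mathcal B_0\Psi)'_+(k)-u'(a)\big]\,\mathrm{Av}_T1_{A_t}-o(1).$$

The bracket is positive, so (b) forces $\mathrm{Av}_T1_{A_t}\to0$.

Suppose next that $b>0$ and $\Psi$ has property (II). Fix $a$ and $k\in(b,K)$ with $u'(a)>(\mathcal B_b\Psi)'_-(k)$, and let $A_t=\{c_t<a,\ x_t>k\}$. On $A_t$ we have $y_{t+1}\ge\underline f(b)>b$, so $v_{t+1}$ and $\pi_{t+1}$ are again uniformly bounded.

By Step 1 and (11), $(J_\Psi)'_+(y_{t+1})\ge u'(c_{t+1}+\varepsilon)$ on $A_t$, apart from a negligible set of dates. As before,

$$\mathrm{Av}_T(e_{t+1}1_{A_t})\le\big[(\mathcal B_b\Psi)'_-(k)-u'(a)\big]\,\mathrm{Av}_T1_{A_t}+o(1).$$

The bracket is negative, so (b) again forces $\mathrm{Av}_T1_{A_t}\to0$.

*Step 3: Passing to the limit.* If concave functions $\Psi_j$ converge pointwise to $\Psi$ near $k$, then

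$$\Psi'_+(k)\le\liminf_j(\Psi_j)'_+(k),\qquad\Psi'_-(k)\ge\limsup_j(\Psi_j)'_-(k).$$

Hence both properties are preserved under pointwise limits.

The zero function has property (I) vacuously. By Step 2 and Lemma 4, so does $W_0$.

For small $b>0$, the function $\Psi(z)=u'(\varphi(b))z$ has property (II). Indeed, $u'(a)>u'(\varphi(b))$ means $a<\varphi(b)$, whereas $x_t>b$ implies $c_t\ge\varphi(b)$. By Step 2 and the contraction property, $W_b$ has property (II). By Lemma 4, so does $W_0$.

Step 1, applied to $W_0$, now gives (a).

*Step 4: (a) implies (c).* Let $\ell_t=J_{W_0}(y_t)-u(c_t)-W_0(x_t)$. When $y_t\ge\delta$, the pair $(c_t,x_t)$ lies in a compact subset of the open quadrant. On that set $\ell_t$ is a continuous function of the pair, and it vanishes where $x_t=x^*(y_t)$. So (a) gives

$$\mathrm{Av}_T(\ell_t1\{y_t\ge\delta\})\to0\quad\text{almost surely, for every }\delta>0. \tag{12}$$

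Fix $\delta$ and work on $\{y_t\ge\delta\}$. There $y_{t+1}\ge\delta'\equiv\underline f(\varphi(\delta))$, and $c_t,x_t,c_{t+1}$ are uniformly bounded away from zero. For small $|\lambda|$, consider investing $\lambda$ more at date $t$ and consuming the proceeds at $t+1$. The resulting value is

$$g_t(\lambda)=u(c_t-\lambda)+\rho E_t\big[u(f(x_t+\lambda,r_{t+1})-x_{t+1})+W_0(x_{t+1})\big].$$

The Bellman equation gives

$$g_t(\lambda)\le J_{W_0}(y_t)=g_t(0)+\ell_t+\rho E_t\ell_{t+1}.$$

Moreover, $g_t(\lambda)-g_t(0)=\lambda E_te_{t+1}+o(\lambda)$, uniformly over dates and histories. To see the uniformity, note that $u'$ is uniformly continuous on compact subsets of $(0,\infty)$. On such sets the expected modulus of continuity of $f'(\cdot,r)$ also tends to zero, by dominated convergence.

Using both signs of the perturbation, we obtain for small $\lambda>0$

$$|E_te_{t+1}|\le\frac{\ell_t+E_t[\ell_{t+1}1\{y_{t+1}\ge\delta'\}]}\lambda+\omega(\lambda)\quad\text{on }\{y_t\ge\delta\},$$

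where $\omega(\lambda)\to0$. By (12) and the strong law, $\mathrm{Av}_T(|E_te_{t+1}|1\{y_t\ge\delta\})\to0$ almost surely. Since $e_{t+1}$ is uniformly bounded on $\{y_t\ge\delta\}$, one more application of the strong law gives (c). ■

## 5 Limits of the Results

The first example shows that the absence of profit opportunities is not sufficient by itself.

**Example 2.** This is Example 2 of Mitra and Roy (2017). Let $u(c)=\ln c$, with $f(x)=2\sqrt x$ for $x\le4$ and $f(x)=2+x/2$ for $x>4$. Starting from output $5$, consume $c_t=(1-\rho)(y_t-4)$. Then $c_{t+1}=\rho c_t/2$, so $e_{t+1}=0$ at every date and no strategy beats the market.

But $c_t\to0$ and $y_t\to4$, while $c^*(4)>0$. Outlays are unbounded, and the process is not uniformly interior. Thus (B) cannot be dropped from Theorem 1, nor uniform interiority from Theorem 3. Under selection, the managers' budgets exclude such paths. ■

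The second example shows that the rate in Theorem 2(c) cannot be improved by more than a logarithm, uniformly over economies satisfying (T.1) and (T.2) with given bounds.

**Example 3.** Let $X=[1,2]$, $\eta=1$ and $U(x,z,r)=2+rx-z$. The shock equals $2/\rho$ with probability $(1\pm s)/2$, and zero otherwise. Then $W$ has slope $1\pm s$. The loss is $s(2-x_t)$ in the first economy and $s(x_t-1)$ in the second.

Fix $T$ and let $s=1/(4\sqrt T)$. The relative entropy between the two laws of $(r_1,\dots,r_T)$ is at most $4s^2T=1/4$. By Pinsker's inequality, their total variation distance is below $1/2$.

Consider any planner who knows $U$ and observes the shocks but does not know the sign. Her expected losses in the two economies sum to at least $s/2$ at each date up to $T$. In one of the economies, therefore, $E\sum_{t\le T}\ell_t\ge\sqrt T/16$. ■

## 6 Conclusion

In a bounded, convex, productive economy with a reserve and bounded outlays, persistent misallocation over time always leaves a profit for a simple one-period investor. Selection among such investors removes the profit, and the misallocation with it. The household's discount factor is needed to keep the accounts, but no one needs a model of the future. In the one sector model, realized one-period returns characterize long-run optimality of uniformly interior processes even without a reserve.

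These results concern time averages, except for Theorem 2(d), and they do not undo early mistakes. We have not shown that selection avoids extinction when there is no reserve. Unbounded growth and incomplete markets with heterogeneous households are also outside our analysis.

## 7 Appendix

**Proof of Lemma 3.** Suppose the process has been constructed through date $t-1$, and fix $r_t$. For $t\ge2$ the shares $\mu_t$ depend on $\pi_t$, so the two price vectors must be found together. Let

$$\Pi=\{(q,\pi)\in\mathbb R^{2n}_+:\|q\|_1+\|\pi\|_1\le M\}.$$

For $(q,\pi)\in\Pi$, let $\mu_t^\pi$ be given by (4) with $e_t=\rho\pi-q_{t-1}$, and let $\mu_1^\pi=\mu_1$. This is a probability measure equivalent to $\mu_1$. Aggregate demand is

$$A(q,\pi)=\int d_\theta(q)\,\mu_t^\pi(d\theta)\in X.$$

It is continuous by (P.2) and dominated convergence, and $q\cdot(A-b\mathbf 1)\le S$ by (P.1).

Define a correspondence on $X^+\times X\times\Pi$ as follows. Given prices, $(x,z)$ maximizes $U(x,z,r_t)+q\cdot z-\pi\cdot x$. Given the excess demand vector $(A-z,\ x-x_{t-1})$, prices maximize its value over $\Pi$. The correspondence has a closed graph and non-empty convex values, so Kakutani's theorem gives a fixed point.

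At the fixed point, comparing $(x,z)$ with $((b-\eta)\mathbf 1,(b+\eta)\mathbf 1)$ yields

$$q\cdot(A-z)+\pi\cdot(x-x_{t-1})\le\overline U+S-\eta(\|q\|_1+\|\pi\|_1).$$

If some excess demand were positive, the left side would be positive and $\|q\|_1+\|\pi\|_1=M$. The right side would then equal $\overline U-H<0$, a contradiction.

So $A\le z$ and $x\le x_{t-1}$, and excess demand has value zero. By the monotonicity in (T.1), $(x_{t-1},A)$ is also a maximizer. Setting $x_t=A$ gives (C), (3) and (4). The set of solutions has a measurable graph, so the measurable selection theorem provides an adapted choice. ■

**Proof of Lemma 4.** Since $u\le0$ on $[0,K]$, the finite horizon values $\mathcal B_0^j0$ decrease to a limit $W_\infty$, and $W_b\le W_0\le W_\infty$.

Fix $x\in(0,K]$ and choose $s\in(0,x]$ with $\underline f(s)>s$. For $\lambda\in(0,1)$, concavity gives $\underline f(\lambda s)>\lambda s$. Average the investments of an optimal $j$-period plan from $x$ with the constant investment $s$, using weights $1-\lambda$ and $\lambda$. The resulting plan respects the reserve $\lambda s$. By concavity of $f$ and $u$,

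$$(\mathcal B_{\lambda s}^j0)(x)\ge(1-\lambda)(\mathcal B_0^j0)(x)+\lambda\,\frac{u(\underline f(s)-s)}{1-\rho}.$$

Let $j\to\infty$ and then $\lambda\downarrow0$. This gives $\liminf_{b\downarrow0}W_b(x)\ge W_\infty(x)$, and both claims follow. ■

**Proof of Corollary 1.** The loss $\ell_t$ is a lower semicontinuous function of $(y_t,x_t)$ on the compact set $\{\underline f(b)\le y\le K,\ b\le x\le y\}$. It vanishes only on the graph of the continuous function $x^b$. Hence it is bounded away from zero where $|x-x^b(y)|\ge\varepsilon$, and Theorem 2(c) gives the first claim.

If $x^*(\underline f(b))\ge b$, then by monotonicity the unconstrained optimal process from any $y\in[\underline f(b),K]$ respects the reserve. It is therefore optimal under the constraint, and $x^b=x^*$ on that interval. ■
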